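# A Sharp Converse Theorem for the Invariant Statistical Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The invariant statistical loss (ISL) trains a generative model by making the rank of a data point among $K$ model samples uniformly distributed. Its justification, due to de Frutos et al. (2024a), is that exact uniformity for every $K$ forces the model and data distributions to coincide. In practice $K$ is finite and the loss is positive. We determine, with the exact leading constant, how large the Kolmogorov–Smirnov distance can be when the normalized $\ell$-norm loss at a single $K$ is at most $\epsilon$. The answer is $\epsilon/2+\pi/(2m)$, where the effective degree $m\le K$ solves an explicit entropy equation. For every $\ell>1$ this is asymptotically exact, uniformly in $\epsilon\in[0,1]$. For $\ell=1$ it is asymptotically exact outside the window $\epsilon\asymp K^{-1/2}$ and has the right order inside it. No regularity of the densities is assumed. We also find the resolution attainable from $N$ observed ranks. The best test reaches $N^{-1/2}$ with $K\asymp N/\log N$, whereas Pearson's test reaches only $N^{-1/3}(\log N)^{-1/6}$ with its best $K\le N$.

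## 1 Introduction

An implicit generative model can be sampled, but its probability density function (pdf) $\tilde p$ cannot be evaluated. It must therefore be compared with the data pdf $p$ through samples. De Frutos et al. (2024a) proposed to use the rank $A_K$ of one data point among $K$ model samples. This rank is uniform when $\tilde p=p$, and the ISL penalizes its departure from uniformity. Their main theorem is a converse: if $A_K$ is uniform for every $K$, then $p=\tilde p$ almost everywhere.

That theorem gives no information about a model trained at one value of $K$ to a small positive loss. Its authors leave the order of convergence in $K$ and in the sample size $N$ as an open problem. Later quantitative results on the ISL assume a smooth density ratio, and related results on binomial mixtures determine rates up to unspecified constants (Section 5).

In this work we prove a converse that holds at a single $K$, tolerates error, needs no smoothness and has the optimal constant. If the normalized $\ell$-norm loss is at most $\epsilon$, then the worst-case Kolmogorov–Smirnov distance is, to leading order,
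$$
\frac{\epsilon}{2}+\frac{\pi}{2m},\qquad\text{where}\quad K\,I\Big(\frac mK\Big)=\log\frac{1}{\epsilon K^{1/(2\ell)}} .
$$
Here $I$ is the Cramér rate function of a fair $\pm1$ coin, and the logarithm is truncated to $[2,K\log2]$. Theorem 2 gives the precise statement. It shows that a polynomially small loss certifies at best an error of order $(K\log K)^{-1/2}$, and that order $1/K$ requires an exponentially small loss. Theorem 3 then describes the dependence on both $K$ and $N$.

## 2 Preliminaries

This section defines the quantity to be computed and moves the problem to the unit interval. The letters $c,C$ denote positive absolute constants that may change between lines, and $\asymp$ means equality up to such constants. We write $(f,\nu):=\int f\,d\nu$.

### 2.1 Problem statement

Let $y\sim p$ and $\tilde y_1,\dots,\tilde y_K\sim\tilde p$ be independent real random variables, with distribution functions $F$ and $\tilde F$. Let $\mathbb Q_K$ be the mass function of $A_K:=|\{i:\tilde y_i<y\}|$. For $1\le\ell\le\infty$ set
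$$
\Delta_\ell:=\Big(\frac1{K+1}\sum_{n=0}^K\big|(K+1)\mathbb Q_K(n)-1\big|^\ell\Big)^{1/\ell},
$$
with a maximum when $\ell=\infty$. This is $(K+1)^{1-1/\ell}$ times the theoretical (unsmoothed) ISL in the $\ell$-norm, and it is nondecreasing in $\ell$. With $\operatorname{KSD}(p,\tilde p):=\sup_y|F(y)-\tilde F(y)|$, our aim is to compute
$$
\omega_{K,\ell}(\epsilon):=\sup\{\operatorname{KSD}(p,\tilde p):\ p,\tilde p\text{ pdfs with }\Delta_\ell\le\epsilon\}.
$$

### 2.2 Reduction to the unit interval

Let $\mu$ be the law of $\tilde F(y)$, let $\lambda$ be the uniform law on $[0,1]$, and put $b_n(x):=\binom Knx^n(1-x)^{K-n}$. Conditioning on $y$ gives $\mathbb Q_K(n)=(b_n,\mu)$, while $(b_n,\lambda)=1/(K+1)$. These formulas define $\Delta_\ell(\mu)$ for every probability measure $\mu$ on $[0,1]$, and $\Delta_\ell$ is convex in $\mu$. Moreover,
$$
\operatorname{KSD}(p,\tilde p)=D(\mu):=\sup_{0<u<1}\max\{\mu[0,u]-u,\ u-\mu[0,u)\}. \tag{1}
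$$
Indeed, $\mu[0,\tilde F(x))\le F(x)\le\mu[0,\tilde F(x)]$ for all $x$, with equality on the right at the last point of each level set $\{\tilde F=u\}$, $0<u<1$. Only the continuity of $\tilde F$ is used here.

Call $\mu$ *admissible* if it consists of a density and finitely many atoms in $(0,1)$. Every admissible $\mu$ comes from a pair of pdfs. To see this, let $\tilde F$ rise from $0$ to $1$ with slope one, pausing for a unit of length at the level of each atom. Let $p$ spread each atom uniformly over its pause and copy the density of $\mu$ on the rising pieces.

We identify a vector $\beta\in\mathbb R^{K+1}$ with the step function equal to $\beta_n$ on $J_n:=[\frac n{K+1},\frac{n+1}{K+1})$, and write $\|\cdot\|_r$ for the norm of $L^r[0,1]$. Suppose that $P=\sum_n\beta_nb_n$ and $1/\ell+1/\ell'=1$. Hölder's inequality gives
$$
|(P,\mu-\lambda)|=\Big|\sum_n\big(\beta_n-\tfrac12\big)\Big(\mathbb Q_K(n)-\frac1{K+1}\Big)\Big|\le\Delta_\ell\,\|\beta-\tfrac12\|_{\ell'}. \tag{2}
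$$
We call $\beta$ the Bernstein coefficients of $P$.

## 3 Uniform and nearly uniform rank statistics

Section 3.1 treats exact uniformity at one value of $K$. Section 3.2 introduces the effective degree and states three estimates for a positive loss. Section 3.3 combines them into the main theorem.

### 3.1 Exactly uniform statistics

We recall Selberg's polynomials (Vaaler, 1985; Montgomery, 1994, Chapter 1). Let $\chi$ be the indicator of an arc of $\mathbb R/2\pi\mathbb Z$ and let $j\ge1$. There are real trigonometric polynomials $S^-\le\chi\le S^+$ of degree at most $j$ with
$$
\int_{-\pi}^{\pi}|S^\pm-\chi|\,d\theta=\frac{2\pi}{j+1}. \tag{3}
$$

**Lemma 1.** *For $u\in(0,1)$ and $j\ge1$ there are polynomials $P_u^\pm$ of degree at most $j$ such that $P_u^-\le\mathbf 1_{[0,u)}\le\mathbf 1_{[0,u]}\le P_u^+$ on $[0,1]$ and*
$$
\int_0^1\frac{|P_u^\pm-\mathbf 1_{[0,u]}|}{\sqrt{x(1-x)}}\,dx=\frac\pi{j+1}.
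$$
*Consequently, for every $\mu$,*
$$
\mu[0,u]-u\le\frac{\pi}{2(j+1)}+(P_u^+,\mu-\lambda),\qquad u-\mu[0,u)\le\frac{\pi}{2(j+1)}-(P_u^-,\mu-\lambda). \tag{4}
$$

*Proof.* Under $x=(1-\cos\theta)/2$, the interval $[0,u]$ corresponds to a symmetric arc. The even parts of its Selberg polynomials still bracket $\chi$ and satisfy (3), and they are polynomials in $x$. The inequalities at $x=u$ hold by continuity. Finally, $d\theta=dx/\sqrt{x(1-x)}$ and $\sqrt{x(1-x)}\le1/2$. ∎

The next result is classical in substance, since the case $\epsilon=0$ is a Chebyshev–Markov–Stieltjes moment problem (Szegő, 1975). We include it because the main proof builds on it.

**Theorem 1.** *For all $K\ge1$ and all $\ell$,*
$$
\frac{\pi}{2(K+6)}\le\omega_{K,\ell}(0)\le\frac\pi{2(K+1)}.
$$

*Proof.* The upper bound follows from (2) and (4) with $j=K$.

For the lower bound, given $M\ge1$, let $k$ be the least integer with $4k+1\ge M$. Let $\gamma_M$ be the Gauss–Legendre rule on $[0,1]$ with $2k+1$ nodes. It is a probability measure, symmetric about $1/2$, that agrees with $\lambda$ on polynomials of degree at most $M$. Its central weight is $((2k+1)a_k)^{-2}$, where $a_k=4^{-k}\binom{2k}k$ (Szegő, 1975, §15.3). The sequence $(k+\frac14)a_k^2$ increases, and its limit is $1/\pi$ by Wallis' formula. Hence
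$$
\gamma_M\{\tfrac12\}\ge\frac{\pi(4k+1)}{(4k+2)^2}\ge\frac{\pi}{4k+4}\ge\frac\pi{M+6}. \tag{5}
$$
The measure $\gamma_K$ is admissible and has $\Delta_\ell=0$. By symmetry, $D(\gamma_K)\ge\frac12\gamma_K\{\frac12\}$. ∎

The two pdfs that realize $\gamma_K$ are mutually singular. Thus no converse at finite $K$ can hold in total variation without further assumptions.

### 3.2 Approximately uniform statistics

From now on $K\ge3$. For $0\le t\le1$ let
$$
I(t):=\sup_{g\ge0}\,(tg-\log\cosh g)=\tfrac12\big[(1+t)\log(1+t)+(1-t)\log(1-t)\big].
$$
This function is convex and increases from $0$ to $\log2$. Its power series gives $t^2/2\le I(t)\le t^2\log2$. For $L\in[2,K\log2]$, define the *effective degree* $m\in(0,K]$ and a tolerance $\eta$ by
$$
K\,I(m/K)=L,\qquad\eta:=\frac{3\log L}{L}. \tag{6}
$$
Then $\sqrt{KL}\le m\le\sqrt{2KL}$. We also write $\rho(t):=\max_nb_n(t)$.

The first estimate is useful when the loss is large.

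**Lemma 2.** *If $\Delta_1(\mu)\le\epsilon$, then $D(\mu)\le\epsilon/2+C\sqrt{\log(2+\epsilon\sqrt K)/K}$.*

The second controls the Bernstein coefficients of Selberg's polynomials just below degree $m$.

**Lemma 3.** *Suppose $\eta\le1/2$. Let $j=\lfloor(1-\eta)m\rfloor$ and $B=e^L/L^2$. The Bernstein coefficients of each $P_u^\pm$ can be written as $s+v$, where $s_n=\mathbf 1\{n\le(K+1)u\}$ and*
$$
\|v\|_\infty\le CB,\qquad\int_0^1\rho|v|\,dt\le\frac{CB}K,\qquad\|v\|_r\le CBK^{-1/(2r)}\quad(1\le r\le\infty).
$$

The third shows that the central atom of a Gauss rule of degree just above $m$ can be hidden from the ranks.

**Lemma 4.** *There is an admissible $\mu_0$ such that*
$$
\mu_0[0,\tfrac12]-\tfrac12\ge\frac{\pi}{2(1+C\eta)m},\qquad\Delta_\ell(\mu_0)\le CL^{-2}e^{-L}K^{-1/(2\ell)}\quad(1\le\ell\le\infty).
$$
*If $L=K\log2$, then $\Delta_\ell(\mu_0)=0$.*

The three proofs are given in the Appendix.

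### 3.3 A sharp converse theorem

Given $\epsilon\in[0,1]$ and $\ell\in[1,\infty]$, let $m$ be the effective degree for
$$
L:=\min\Big\{K\log2,\ \max\Big\{2,\ \log\frac1{\epsilon K^{1/(2\ell)}}\Big\}\Big\}, \tag{7}
$$
where $\log(1/0)=\infty$.

**Theorem 2.** *Put $\Omega:=\dfrac\epsilon2+\dfrac\pi{2m}$ and $\kappa:=\max\{L,\epsilon\sqrt K\}$. For all $K\ge3$, $\ell\in[1,\infty]$ and $\epsilon\in[0,1]$,*
$$
\omega_{K,\ell}(\epsilon)\asymp\Omega\qquad\text{and}\qquad\Big|\frac{\omega_{K,\ell}(\epsilon)}{\Omega}-1\Big|\le C\,\frac{\log\kappa}{\kappa}. \tag{8}
$$
*The upper bound $D(\mu)\le(1+C\kappa^{-1}\log\kappa)\,\Omega$ holds for every probability measure $\mu$ on $[0,1]$ with $\Delta_\ell(\mu)\le\epsilon$.*

*Proof.* Write $\omega=\omega_{K,\ell}(\epsilon)$. Let $\mu_1$ be uniform on $[0,\frac12]$. Its density lies between $0$ and $2$, so $\Delta_\ell(\mu_1)\le1$. The mixture $\epsilon\mu_1+(1-\epsilon)\lambda$ then shows that $\omega\ge\epsilon/2$.

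If $L<K\log2$, then (7) gives $e^{-L}K^{-1/(2\ell)}\le\epsilon$. So in all cases the measure of Lemma 4 satisfies
$$
\Delta_\ell(\mu_0)\le C_1L^{-2}\epsilon
$$
with an absolute constant $C_1\ge1$. The mixture $C_1^{-1}\mu_0+(1-C_1^{-1})\lambda$ gives $\omega\ge c/m$. Hence $\omega\ge c\,\Omega$, and it remains to prove the second part of (8).

Fix an absolute $L_1>2$ such that $\max\{C_1L^{-2},e^{-L}\}\le\eta\le1/2$ for all $L\ge L_1$. There are three cases.

*Case 1: $\kappa=\epsilon\sqrt K$.* Lemma 2, together with $\omega\ge\epsilon/2$ and $m\ge\sqrt K$, gives $|\omega-\Omega|\le C\epsilon\sqrt{\log(2+\kappa)}/\kappa$. This suffices because $\kappa\ge2$.

*Case 2: $\kappa=L<L_1$.* Lemma 2 gives $\omega\le CK^{-1/2}\le C\Omega$. This suffices because $\kappa$ is bounded.

*Case 3: $\kappa=L\ge L_1$.* Now (7) gives $\epsilon\le e^{-L}K^{-1/(2\ell)}$. Let $\Delta_\ell(\mu)\le\epsilon$. We combine (2), (4) and Lemma 3, and note that $|s_n-\frac12|=\frac12$. This yields
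$$
D(\mu)\le\frac\pi{2(1-\eta)m}+\frac\epsilon2+C\epsilon BK^{-1/(2\ell')}\le\frac\pi{2(1-\eta)m}+\frac\epsilon2+\frac{C}{L^2\sqrt K}.
$$
Since $K^{-1/2}\le\sqrt{2L}/m$, the right side is at most $(1+C\eta)\Omega$.

For the lower bound take the admissible measure
$$
\mu=(1-\epsilon)\mu_0+(1-\eta)\epsilon\,\mu_1+\eta\epsilon\,\lambda .
$$
By convexity, $\Delta_\ell(\mu)\le\eta\epsilon+(1-\eta)\epsilon=\epsilon$. Since $\epsilon\le e^{-L}\le\eta$,
$$
D(\mu)\ge\mu[0,\tfrac12]-\tfrac12\ge\frac{(1-\epsilon)\pi}{2(1+C\eta)m}+\frac{(1-\eta)\epsilon}2\ge(1-C\eta)\Omega .
$$
None of the upper bounds used admissibility, which proves the last assertion. ∎

Treating $\epsilon\le K^{-1/4-1/(4\ell)}$ and its complement separately shows that $\kappa\ge\frac14(1-\frac1\ell)\log K$. For each $\ell>1$, therefore,
$$
\omega_{K,\ell}(\epsilon)=\Big(\frac\epsilon2+\frac\pi{2m}\Big)\Big(1+O_\ell\Big(\frac{\log\log K}{\log K}\Big)\Big)\quad\text{uniformly in }\epsilon\in[0,1].
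$$
This covers the Euclidean loss of the original ISL algorithm. For $\ell=1$, the ratio in (8) tends to one whenever $K\to\infty$ and $\epsilon\sqrt K$ tends to $0$ or to $\infty$. Some cases, valid for every $\ell$ with $a$ fixed and $K\to\infty$, are listed below.

| Loss $\epsilon$ | Asymptotic value of $\omega_{K,\ell}(\epsilon)$ |
|---|---|
| $K^{-a}$, $0\le a<1/2$ | $\epsilon/2$ |
| $K^{-a}$, $a>1/2$ | $\pi\big/\big(2\sqrt{(2a-1/\ell)K\log K}\big)$ |
| $e^{-aK}$, $0<a<\log2$ | $\pi\big/\big(2K\,I^{-1}(a)\big)$ |
| at most $2^{-K}$ | $\pi/(2K)$ |

Taking $\epsilon=0$ and $K\to\infty$ recovers the converse theorem of de Frutos et al. (2024a).

## 4 The invariant statistical loss with finitely many data

We now let $y_1,\dots,y_N$ be independent draws from $p$. We first bound the error of a model fitted to these data, and then ask what a uniformity test can certify.

### 4.1 A guarantee for trained models

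Averaged over the model samples, the rank histogram of the training set is $N^{-1}\sum_ib_n(\tilde F(y_i))$. Let $\bar\Delta_\ell$ be the value of $\Delta_\ell$ for this histogram.

**Corollary 1.** *With probability at least $1-\alpha$, the following holds simultaneously for all pdfs $\tilde p$ and all $K\ge3$, $\ell\in[1,\infty]$ and $\epsilon\in[0,1]$. If $\bar\Delta_\ell\le\epsilon$, then*
$$
\operatorname{KSD}(p,\tilde p)\le\Big(1+C\frac{\log\kappa}\kappa\Big)\Big(\frac\epsilon2+\frac\pi{2m}\Big)+\sqrt{\frac{\log(2/\alpha)}{2N}}.
$$

*Proof.* Let $F_N$ be the empirical distribution function. Apply (1) and the last assertion of Theorem 2 to the empirical law of the points $\tilde F(y_i)$. This bounds $\sup|F_N-\tilde F|$ deterministically. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality $\mathbb P(\sup|F_N-F|>x)\le2e^{-2Nx^2}$ (Massart, 1990) gives the last term. ∎

In particular, the model may depend on the data, and the size of the network does not enter the bound.

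### 4.2 Testing uniformity and choosing $K$

The progressive training scheme of de Frutos et al. (2024a) increases $K$ once a test, such as Pearson's, accepts uniformity. Consider a fixed model and $N$ independent ranks, each computed from fresh model samples. Let $\hat{\mathbb Q}$ be their histogram.

Fix $\alpha\in(0,\frac12)$. The *resolution* of a test is the supremum of $\operatorname{KSD}(p,\tilde p)$ over the pairs that it accepts with probability greater than $\alpha$. We compare two quantities.

- $r_*$ is the infimum of the resolution over all tests, based on the ranks, that reject uniform ranks with probability at most $\alpha$.
- $r_{\rm P}$ is the resolution of Pearson's test, which rejects when $X^2:=N(K+1)\sum_n(\hat{\mathbb Q}(n)-\frac1{K+1})^2$ exceeds $K+\tau\sqrt K$. Here $\tau\ge2$ is fixed.

**Theorem 3.** *Let $3\le K\le N$. Let $(r,\epsilon)$ be either $(r_*,N^{-1/2})$ or $(r_{\rm P},K^{1/4}N^{-1/2})$. Define $L$ and $m$ by (7) and (6) with $\ell=2$. Then, with constants depending only on $\alpha$ and $\tau$,*
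$$
r\asymp\epsilon+\frac1m,\qquad\Big|r-\frac\pi{2m}\Big|\le C\Big(\epsilon+\frac{\log L}{mL}\Big).
$$

The proof is given in the Appendix. For $K=N^{a+o(1)}$ and $N\to\infty$, the theorem yields
$$
r_*\sim\frac\pi{2\sqrt{(1-a/2)K\log N}}\quad(0<a<1),\qquad r_{\rm P}\sim\frac\pi{2\sqrt{(1-a)K\log N}}\quad(0<a<\tfrac23).
$$
The optimal resolution has order $N^{-1/2}$ exactly when $K$ is at least of order $N/\log N$. By contrast,
$$
\min_{3\le K\le N}r_{\rm P}\asymp N^{-1/3}(\log N)^{-1/6},
$$
and this order is attained at $K\asymp(N/\log N)^{2/3}$. Beyond that point $r_{\rm P}$ grows like $K^{1/4}$.

## 5 Related Work

The qualitative converse of de Frutos et al. (2024a) rests on a moment identity of Elvira et al. (2021). The loss was developed further by de Frutos et al. (2024b, 2025). The latter paper introduces the Bernstein representation of the ISL. For a $C^2$ density ratio $q$ it states the bound $\|q-1\|_\infty\le(K+1)\Delta_1+\|q''\|_\infty/(8K)$. Stein and de Frutos (2026) prove that rank $f$-divergences increase with $K$, and obtain convergence rates under regularity of the ratio. These results concern stronger distances and need smoothness. Theorem 2 covers all pairs of pdfs and has a matching lower bound.

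The law $\mathbb Q_K$ is a binomial mixture. Tian et al. (2017) and Vinayak et al. (2019) estimate the mixing law in Wasserstein distance, where the orders $1/K$ and $(K\log N)^{-1/2}$ already appear. The strategy of bounding the Bernstein coefficients of a low-degree approximant comes from Vinayak et al. Kania et al. (2025) study the corresponding Wasserstein testing problem, including a debiased Pearson test.

The closest work is that of Lin et al. (2026), which builds on results of Zhang and Amini described there. They estimate the mass of the mixing law above one fixed threshold under a margin condition, and find the minimax rate up to constants. For margin exponent one, their rate has the same order as $r_*$, so we claim no novelty for the form of that rate. Polynomial brackets, localized perturbations that annihilate low degrees, and the $L^2$ amplification factor of binomial inversion also appear in that work. Lin et al. leave the sharp constants of their estimation problem open, and we do not settle that problem.

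What we add is the exact leading term at the uniform mixing law. It holds over all thresholds at once, for every norm, without a margin condition, and through the whole transition from polynomially to exponentially small loss. It requires Lemmas 3 and 4 to meet at the same degree $m$.

## 6 Conclusion and Future Work

We have replaced the qualitative converse theorem for the ISL with a finite-$K$ formula for the worst-case error, and derived its consequences for a sample of size $N$.

Some questions remain. In the window $\ell=1$, $\epsilon\asymp K^{-1/2}$, we obtain the order but not the constant. The same is true in Theorem 3 when $\epsilon$ is not negligible compared with $1/m$. Our results concern exact ranks, so the bias of the differentiable surrogate and the behavior of gradient descent require separate analysis.

## Appendix: Deferred proofs

### A.1 Standard facts

Let $T$ be a trigonometric polynomial of degree at most $j$. In both the $L^1$ and the $L^\infty$ norm over a period,
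$$
\|T'\|\le j\|T\|,\qquad\|T(\cdot+ig)\|\le e^{j|g|}\|T\|. \tag{9}
$$
The first inequality is Bernstein's (Zygmund, 1959, Chapter X). The second follows from it by Taylor expansion.

For $t\in[0,1]$ and $|\varphi|\le\pi$ put $\xi:=1-t+te^{i\varphi}$. Then
$$
|\xi|^2=1-4t(1-t)\sin^2(\varphi/2)\le e^{-4t(1-t)\varphi^2/\pi^2},
$$
so for every $a>0$,
$$
\int_0^\pi|\xi|^a\,d\varphi\le C\,(1+at(1-t))^{-1/2}. \tag{10}
$$
For $t\in J_n$, the integer $n$ is a mode of the $\mathrm{Bin}(K,t)$ law, so $\rho(t)=b_n(t)$. Also
$$
\rho(t)\asymp(1+Kt(1-t))^{-1/2}. \tag{11}
$$
The upper bound follows from Fourier inversion and (10), and the lower bound from Chebyshev's inequality.

Finally, if $z=(1-\cos(\theta+ig))/2$ with $\theta,g$ real, then
$$
|z|=\tfrac12(\cosh g-\cos\theta),\qquad|1-z|=\tfrac12(\cosh g+\cos\theta). \tag{12}
$$

### A.2 Proof of Lemma 2

This is a smoothing argument in the manner of Esseen. Put $G(x)=\mu[0,x]$ and $D=D(\mu)$. After reflecting $\mu$ if necessary, upper semicontinuity gives a point $u\in[0,1]$ with $G(u)-u=D$. Define $h>0$ by $e^{2Kh^2}=4+\epsilon\sqrt K$, and let $n=\lceil K(u+h)\rceil$. If $n\ge K$, then $D\le1-u\le h+1/K$ and we are done.

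Otherwise, let $W$ be the $(n+1)$-th smallest of $K$ independent uniform variables. Then $\mathbb EG(W)=\sum_{k\le n}\mathbb Q_K(k)$ and $\mathbb EW=(n+1)/(K+1)$. Hence $\mathbb E[G(W)-W]\le\epsilon/2$.

We have $G(W)-W\ge D-(W-u)$ when $W\ge u$, and $G(W)-W\ge-D$ always. Hoeffding's inequality gives $\mathbb P(W<u)\le e^{-2Kh^2}$. Since $0\le\mathbb EW-u\le h+2/K$ and $\operatorname{Var}W\le1/(4K)$, we also have $\mathbb E|W-u|\le h+3K^{-1/2}$. Therefore
$$
D\Big(1-\frac2{4+\epsilon\sqrt K}\Big)\le\frac\epsilon2+h+\frac3{\sqrt K}.
$$
It follows that $D\le\epsilon/2+2h+7K^{-1/2}$. ∎

### A.3 Proof of Lemma 3

Let $P=P_u^\pm=\sum_n\beta_nb_n$ and $S(\theta)=P((1-\cos\theta)/2)$. Note that $1\le j\le K$ and $j+1\ge\sqrt K/2$.

*Step 1: bounded variation.* Put $V=\int_{-\pi}^\pi|S'|$ and $h=1/j$. By Taylor's formula and (9),
$$
\int|S(\cdot+h)-S-hS'|\le\frac{h^2}2\int|S''|\le\frac{hV}2.
$$
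By (3), $\int|S(\cdot+h)-S|\le4\pi/(j+1)+2h$. Hence $V\le8\pi+4$. The mean of $S$ is bounded by (3), so $|S|\le C$ as well.

*Step 2: an integral formula.* For $t\in(0,1)$ and $|\varphi|<\pi$ let $z=te^{i\varphi}/\xi$. Then $1-z=(1-t)/\xi$, and
$$
\sum_k(\beta_k-P(t))\,b_k(t)\,e^{ik\varphi}=\xi^K\,(P(z)-P(t)).
$$
Extract the $n$-th Fourier coefficient, where $t\in J_n$, and use conjugate symmetry. This gives
$$
\rho(t)\,|\beta(t)-P(t)|\le\frac1\pi\int_0^\pi|\xi|^K\,|P(z)-P(t)|\,d\varphi. \tag{13}
$$

*Step 3: a change of variables.* Since $z/(1-z)=te^{i\varphi}/(1-t)$, the map $(t,\varphi)\mapsto z$ is a bijection from $(0,1)\times(0,\pi)$ onto the upper half-plane. The same half-plane is parametrized by $z=(1-\cos\zeta)/2$, where $\zeta=\theta+ig$, $0<\theta<\pi$ and $g>0$. By (12),
$$
|\xi|=\frac1{\cosh g},\qquad1-2t=\frac{\cos\theta}{\cosh g}.
$$
The holomorphic map $\zeta\mapsto\log\frac z{1-z}=\log\frac t{1-t}+i\varphi$ has derivative $2/\sin\zeta$. Moreover $|\sin\zeta|^2=\cosh^2g-\cos^2\theta=4t(1-t)\cosh^2g$. Consequently
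$$
dt\,d\varphi=\frac{4t(1-t)}{|\sin\zeta|^2}\,d\theta\,dg=\frac{d\theta\,dg}{\cosh^2g}. \tag{14}
$$
The definition of $I$ gives $mg\le L+K\log\cosh g$. Since $j\le(1-\eta)m$,
$$
e^{jg}\cosh^{-K}g\le e^{(1-\eta)L}\cosh^{-\eta K}g. \tag{15}
$$
Note also that $\eta^{-1}e^{(1-\eta)L}\le B$ and $B\ge1$.

*Step 4: the uniform bound.* By (9) and Step 1, $|P(z)-P(t)|\le Ce^{jg}$. Then (13), (15), (10) and (11) give
$$
\rho(t)|\beta(t)-P(t)|\le Ce^{(1-\eta)L}(1+\eta Kt(1-t))^{-1/2}\le CB\rho(t).
$$
Thus $\|\beta-P\|_\infty\le CB$, and so $v=\beta-s$ satisfies $\|v\|_\infty\le CB$.

*Step 5: the integral bound.* Write $t=(1-\cos\vartheta)/2$ with $0<\vartheta<\pi$. Then $\cos\vartheta=\cos\theta/\cosh g$ and $\sin\vartheta\ge\sin\theta/\cosh g$. Hence $\cos(\vartheta-\theta)\ge1/\cosh g$, and $|\vartheta-\theta|\le\arccos(1/\cosh g)\le g$. It follows that
$$
|P(z)-P(t)|=|S(\theta+ig)-S(\vartheta)|\le\int_0^g|S'(\theta+ix)|\,dx+\int_{-g}^g|S'(\theta+x)|\,dx.
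$$
By (9), the integral of the right side over $\theta$ is at most $3Vge^{jg}$. Now integrate (13) over $t$, using (14), (15) and $g\le\sinh g$:
$$
\int_0^1\rho\,|\beta-P|\,dt\le Ce^{(1-\eta)L}\int_0^\infty\frac{\sinh g}{\cosh^{\eta K+2}g}\,dg=\frac{Ce^{(1-\eta)L}}{\eta K+1}\le\frac{CB}K.
$$
Lemma 1 and (11) give $\int\rho\,|P-\mathbf 1_{[0,u]}|\le CK^{-1/2}/(j+1)\le C/K$. The functions $s$ and $\mathbf 1_{[0,u]}$ differ on at most one cell $J_n$. Together these give $\int\rho|v|\le CB/K$.

Since $\rho\ge cK^{-1/2}$, we obtain $\|v\|_1\le CBK^{-1/2}$. The last assertion follows from $\|v\|_r\le\|v\|_1^{1/r}\|v\|_\infty^{1-1/r}$. ∎

### A.4 Proof of Lemma 4

*Step 1: an approximation bound.* We need a form of the classical estimate for analytic functions (see Achieser, 1956). Let $\nu$ be a signed measure on $[0,1]$, of total variation $\|\nu\|$, that annihilates polynomials of degree less than $j$, where $j\ge1$. Let $f$ be a polynomial, put $T(\theta)=f((1-\cos\theta)/2)$, and suppose that $|T|\le M$ on the line $\operatorname{Im}\theta=g>0$. Then
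$$
|(f,\nu)|\le\frac{M\,\|\nu\|}{\sinh(jg)}. \tag{16}
$$
To prove this, consider the Fourier multiplier
$$
\psi(k)=\frac{e^{jg}e^{-|k-j|g}-e^{-jg}e^{-|k+j|g}}{2\sinh(2jg)}.
$$
It equals $e^{-kg}$ for $k\ge j$ and vanishes for $k\le-j$. Its kernel is a combination of two modulated Poisson kernels, so its norm on $L^\infty$ is at most $1/(2\sinh(jg))$. Apply it to $T(\cdot-ig)$, which is bounded by $M$ because $T$ is even, and call the result $R$. Then $T(\theta)-R(\theta)-R(-\theta)$ is even and has degree less than $j$. It is therefore a polynomial in $x$ that $\nu$ annihilates, and (16) follows.

*Step 2: the construction.* Let $j=\lceil(1+\eta)m\rceil$, and let $d$ be the least odd integer with $d\ge\sqrt{K/L}$. Define
$$
w_1(x)=\Big(\frac{\sin(d\arcsin(2x-1))}{d\,(2x-1)}\Big)^2,\qquad w(x)=4x(1-x)\,w_1(x).
$$
These are polynomials of degrees $2d-2$ and $2d$, symmetric about $1/2$, where both equal one. On $[0,1]$,
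$$
0\le w\le w_1\le\min\{1,\ d^{-2}(2x-1)^{-2}\},
$$
so $(w_1,\lambda)\le2/d$. With the Gauss rule $\gamma=\gamma_{j+2d-1}$ from the proof of Theorem 1, put
$$
\nu=w\,(\gamma-\lambda),\qquad\nu_1=w_1(\gamma-\lambda),\qquad\mu_0=\lambda+\nu=(1-w)\lambda+w\gamma.
$$
The measure $\nu$ annihilates degrees less than $j$, and $\nu_1$ annihilates degrees less than $j+2$. Both have total variation at most $(w_1,\gamma+\lambda)=2(w_1,\lambda)\le4/d$. In particular, $\mu_0$ is a symmetric admissible probability measure. By (5),
$$
\mu_0[0,\tfrac12]-\tfrac12=\tfrac12\gamma\{\tfrac12\}\ge\frac\pi{2(j+2d+5)}.
$$
Since $1\le\sqrt{K/L}\le m/L\le\eta m$, we have $j+2d+5\le(1+C\eta)m$. This proves the first claim.

*Step 3: the loss.* If $j>K$, then $\nu$ annihilates every $b_n$, so $\Delta_\ell(\mu_0)=0$. This includes the case $L=K\log2$.

Suppose now that $j\le K$, and put $E=\cosh^Kg/\sinh(jg)$ for $g>0$. For suitable signs, $\Delta_1(\mu_0)=(f,\nu)$ with $f=\sum_n\pm b_n$. By (12), $|f(z)|\le(|z|+|1-z|)^K=\cosh^Kg$. So (16) gives $\Delta_1(\mu_0)\le4E/d$.

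Next, $(b_n,\nu)=(f_n,\nu_1)$ with $f_n=4x(1-x)b_n$. Setting $t=|z|/\cosh g$ and using (11) and (12),
$$
|f_n(z)|=4t(1-t)\,b_n(t)\cosh^{K+2}g\le CK^{-1/2}\cosh^{K+2}g.
$$
Apply (16) with $j+2$ in place of $j$, and use $\sinh((j+2)g)\ge\sinh(jg)\cosh^2g$. This gives $\Delta_\infty(\mu_0)\le C\sqrt K\,E/d$. Therefore
$$
\Delta_\ell(\mu_0)\le\Delta_1^{1/\ell}\Delta_\infty^{1-1/\ell}\le C\sqrt L\,K^{-1/(2\ell)}E.
$$

Take $g=\operatorname{artanh}(j/K)$, or let $g\to\infty$ if $j=K$. Then $jg\ge j^2/K\ge1$, so $E\le3e^{-KI(j/K)}$. Convexity and $I(0)=0$ give $KI(j/K)\ge(1+\eta)L=L+3\log L$. Hence $E\le3L^{-3}e^{-L}$, which proves the second claim. ∎

### A.5 Proof of Theorem 3

Constants may now depend on $\alpha$ and $\tau$. Multiplying $\epsilon$ by a constant changes $L$ by $O(1)$. Since $m$ is an increasing concave function of $L$ that vanishes at zero, it changes by a factor $1+O(1/L)$, and so does $1/m$. By Theorem 2, a bound $r\ge\omega_{K,2}(c\epsilon)$ therefore implies the lower bounds of Theorem 3. Likewise, $r\le\omega_{K,2}(C\epsilon)$ implies the upper bounds. If $C\epsilon>1$, these are trivial because $r\le1$.

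*Lower bound for $r_*$.* The $\chi^2$ divergence of the law of the $N$ ranks from the uniform law is $(1+\Delta_2^2)^N-1$. If $\Delta_2\le cN^{-1/2}$ with $c$ small, the total variation distance is less than $1-2\alpha$. Every test of level $\alpha$ then accepts with probability greater than $\alpha$. Thus $r_*\ge\omega_{K,2}(cN^{-1/2})$.

*Upper bound for $r_*$.* Since $K\le N$, we have $\log K\le4L$. If $L$ is bounded, then so is $m$, and $r_*\le1$ suffices. We may therefore assume that $L$ exceeds a large constant. Then Lemma 3 applies, with $B\le L^{-2}N^{1/2}K^{-1/4}$.

For $u\in\{i/K^2:0<i<K^2\}$ and each sign, let $s+v$ be the coefficients of $P_u^\pm$ from Lemma 3. Put
$$
Z_u^\pm=\pm\sum_n(s_n+v_n)\Big(\hat{\mathbb Q}(n)-\frac1{K+1}\Big).
$$
The test rejects when some $Z_u^\pm$ exceeds $A(N^{-1/2}+1/(mL))$, where $A$ is a constant chosen below.

Let $D=D(\mu)$. Integration by parts and the unimodality of $b_n$ give
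$$
\mathbb Q_K(n)\le\frac1{K+1}+2D\,b_n(n/K).
$$
For $t\in J_n$ we have $|t-n/K|\le1/K$, so (11) yields $(K+1)\mathbb Q_K(n)\le C(\sqrt K+KD)\rho(t)$. By Lemma 3, the variance of the $v$-part of $Z_u^\pm$ is at most
$$
\frac1N\sum_n\mathbb Q_K(n)v_n^2\le\frac{CB^2}N(K^{-1/2}+D)\le CL^{-4}(K^{-1/2}+D)^2. \tag{17}
$$

For uniform ranks we may take $\mu=\lambda$, so that $D=0$. With probability at least $1-\alpha/2$, the DKW inequality bounds all the $s$-parts by $CN^{-1/2}$. With the same probability, Bernstein's concentration inequality and a union bound over at most $2K^2$ vectors bound all the $v$-parts by
$$
C\Big(\frac{\sqrt{\log K}}{L^2\sqrt K}+\frac{B\log K}N\Big)\le C\Big(\frac1{mL}+\frac1{\sqrt N}\Big).
$$
The test thus has level $\alpha$ when $A$ is large.

Now suppose that $D>K^{-2}$. By (4) and monotonicity of distribution functions, some statistic on the grid has
$$
\mathbb EZ_u^\pm\ge D-K^{-2}-\frac\pi{2(1-\eta)m}.
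$$
By (17), its standard deviation is at most $N^{-1/2}+CL^{-2}(K^{-1/2}+D)$. If the test accepts with probability greater than $\alpha$, Chebyshev's inequality gives
$$
D\le\frac\pi{2(1-\eta)m}+C\Big(\frac1{\sqrt N}+\frac1{mL}+\frac D{L^2}\Big),
$$
where we used $K^{-2}\le1/(mL)$. The same bound is immediate when $D\le K^{-2}$. Absorbing the last term into the left side proves the upper bounds for $r_*$.

*Pearson's test.* Let $a_1,\dots,a_N$ be the ranks, and put $\delta=\Delta_2$ and $x=N\delta^2/\sqrt K$. With $H(a,a')=(K+1)\mathbf 1\{a=a'\}$,
$$
X^2=K+1-N+\frac2N\sum_{i<k}H(a_i,a_k).
$$
The kernel $H$ has mean $1+\delta^2$ and variance $(1+\delta^2)(K-\delta^2)$. Its conditional mean given $a$ is $1+f(a)$, where $f=(K+1)\mathbb Q_K-1$. Since $\max|f|\le\sqrt{K+1}\,\delta$, we have $\operatorname{Var}f(a)\le\delta^2+\sqrt{K+1}\,\delta^3$. The variance formula for U-statistics and $\delta^2\le x$ now give
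$$
\mathbb EX^2=K+(1-N^{-1})\,x\sqrt K,
$$
$$
\operatorname{Var}X^2\le2\operatorname{Var}H+4N\operatorname{Var}f(a)\le K(2+6x+6x^{3/2}).
$$
Apply Chebyshev's inequality in both directions.

- If $x$ is below a small constant, the rejection probability is at most $(2+6x+6x^{3/2})/(\tau-x)^2$. This is less than $1-\alpha$, because $\tau\ge2$ and $\alpha<1/2$.
- If $x$ is above a large constant, the acceptance probability is at most $(2+6x+6x^{3/2})/(x/2-\tau)^2\le\alpha$.

Hence
$$
\omega_{K,2}(cK^{1/4}N^{-1/2})\le r_{\rm P}\le\omega_{K,2}(CK^{1/4}N^{-1/2}),
$$
which completes the proof. ∎
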